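# Minimax Rates for Heterogeneous Treatment Effect Bounds under Sample Selection: Regression, Quadratic, and Trimming Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the pointwise minimax rate, including its logarithmic factor, for the heterogeneous Lee bounds of Heiler (2024). We assume known treatment propensities, strong overlap and margin conditions, and a bounded outcome with density bounded away from zero. The nuisance functions, covariate density, and bound curves are Hölder smooth, and the heterogeneity variables are a proper subset of the covariates. The rate is the sum of a regression term, a quadratic-functional term, and a trimming term. The trimming term dominates for sufficiently rough nuisances exactly when the outcome density has fewer than two derivatives in the outcome. It is therefore present under Heiler's condition of one bounded derivative. The regression rate is nevertheless attainable well beyond the range covered by his debiased machine learning conditions, and we find its exact boundary. The minimax rate is also the optimal excess length of uniformly valid confidence sets for the effect.

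## 1 Introduction

In this paper, we ask how accurately heterogeneous effect bounds can be estimated when treatment affects whether an outcome is observed. Heiler (2024) bounds the effect on always-takers as a function of a few variables $Z$, after adjusting for a larger covariate vector $X$. He estimates the bounds by regressing orthogonal scores on $k_n$ basis functions of $Z$. His Assumption A.6 requires that $\sqrt{nk_n}\,\lambda_n^2\to0$, where $\lambda_n$ is the $L_2$ error of the selection probabilities and conditional quantiles. This leaves open whether any method needs such accuracy, and what can be achieved without it.

We answer both questions in a smoothness model with known propensities, bounded outcomes, and Heiler's overlap and margin conditions. Let $X$ have dimension $d$, and let $Z$ consist of $d_z<d$ of its coordinates. The nuisance functions and covariate density are $\beta$-smooth in $x$. The bounds are $\gamma$-smooth in $z$, with $\gamma\ge\beta$. The outcome density is bounded away from zero and $r$-smooth in $y$. With $\bar\gamma=\max(\gamma,2\beta)$, the minimax absolute error at a point is of exact order

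$$
\epsilon_n=\underbrace{n^{-\frac{\gamma}{2\gamma+d_z}}}_{\text{regression}}
+\underbrace{n^{-1/\left(1+\frac{d}{4\beta}+\frac{d_z}{2\bar\gamma}\right)}}_{\text{quadratic}}
+\underbrace{\delta_n^{\,2+r}}_{\text{trimming}},
\qquad
\delta_n=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d}}. \tag{1.1}
$$

The first two terms resemble the minimax rate for point-identified conditional effects (Kennedy et al., 2024). The third has no counterpart there. It limits what debiasing of any order can achieve, and it remains even if both bounds are known to be constant in $z$.

Table 1.1 illustrates the result for one heterogeneity variable, twice-smooth bounds, and Lipschitz nuisances. Here the usual choice $k_n\asymp n^{1/5}$ turns Assumption A.6 into $\lambda_n=o(n^{-3/10})$. The Lipschitz rate $n^{-1/(d+2)}$ violates this for every $d\ge2$. Yet the regression rate is attainable up to $d=5$, where the nuisance rate is only $n^{-1/7}$.

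**Table 1.1: Minimax rates for $d_z=1$, $\gamma=2$, $\beta=1$**

| Covariates | One density derivative ($r=1$) | Two or more ($r\ge2$) |
|---|---|---|
| $2\le d\le5$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $d=6,7$ | $n^{-4/(d+5)}$ | $n^{-4/(d+5)}$ |
| $d\ge8$ | $n^{-3/(d+2)}(\log n)^{-3(d+1)/(d+2)}$ | $n^{-4/(d+5)}$ |

Section 2 reviews related methods. Section 3 defines the model and the estimator, Section 4 states the results, and Section 5 concludes. The theorems are proved in the Appendix.

## 2 Methodological Literature

Trimming bounds for always-takers are due to Zhang and Rubin (2003) and Lee (2009). Semenova (2025) develops orthogonal moments under conditional monotonicity, and Heiler (2024) uses them for heterogeneity analysis. Olma (2021) estimates truncated conditional means by kernel methods. Ji et al. (2023) obtain valid inference from dual solutions. Heiler et al. (2024) allow for units whose selection is unaffected by treatment, and Semenova et al. (2026) remove monotonicity. These papers give sufficient conditions for inference. We are not aware of an earlier minimax rate for heterogeneous Lee bounds.

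The quadratic term belongs to the theory of smooth functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008). The closest result is Kennedy et al. (2024), who localize this theory to conditional average treatment effects. Hou and Li (2026) establish that rate under uniform design, and Liu and Neykov (2026) treat global losses. Our quadratic lower bound follows this localized mixture approach. Restricting the resolutions that enter a cubic correction goes back to Kerkyacharian and Picard (1996). Zhang et al. (2026) develop higher-order estimators for general point-identified treatment models.

For the trimming term we borrow two ideas from Lepski et al. (1999): unbiased estimation of a trigonometric approximation to the absolute value, and priors with matching moments. See also Cai and Low (2011) and Han et al. (2020). It is also known that the smoothness of a functional can limit its rate to a power of the nuisance rate (Ibragimov et al., 1987; Koltchinskii and Zhilova, 2021).

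Two features prevent a direct application of those results. First, the nonlinearity here is determined by the unknown conditional outcome distribution. Second, the bound curves must remain smooth under every draw from the least favorable priors, although the nuisance functions are rough.

## 3 Methodology

### 3.1 Model and Assumptions

We observe $n$ iid copies of $W=(X,D,S,SY)$. Here $D$ is a binary treatment, $S$ indicates selection, and $Y\in[0,1]$. Write $X=(Z,V)\in[0,1]^{d_z}\times[0,1]^{d-d_z}$ with $0\le d_z<d$. The case $d_z=0$ gives the unconditional generalized Lee bounds.

Let $g$ be the density of $X$ and $e(x)=P(D=1\mid X=x)$. For $\iota\in\{0,1\}$ put

$$
s_\iota(x)=P(S=1\mid D=\iota,X=x),\qquad F_\iota(y|x)=P(Y\le y\mid S=1,D=\iota,X=x).
$$

Under conditional independence and conditional monotonicity, the always-taker share at $x$ is $s_*=\min(s_0,s_1)$. The sharp lower bound on the always-taker effect at $Z=z$ is $\theta_L(z)=N(z)/A(z)$ (Heiler, 2024, Section 3.3), where

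$$
A(z)=\int (s_*g)(z,v)\,dv,\qquad N(z)=\int (Tg)(z,v)\,dv,
$$

$$
T=s_1\int_0^{s_*/s_1}F_1^{-1}(u|x)\,du-s_0\int_{1-s_*/s_0}^1F_0^{-1}(u|x)\,du .
$$

The upper bound $\theta_U$ is minus the lower bound for the outcome $1-Y$.

For real $r\ge0$, let $C^r$ be the space of functions on $[0,1]$ with $\lfloor r\rfloor$ continuous derivatives and finite norm $\|\cdot\|_{C^r}$. This norm is the sum of the suprema of the function and these derivatives. If $r$ is not an integer, we add the Hölder seminorm of order $r-\lfloor r\rfloor$ of the last derivative.

A map into a Banach space belongs to $\mathcal H^\beta(M)$ if its derivatives of order below $\beta$ are bounded by $M$, and those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$.

Fix $0<\beta\le\gamma$, $r\ge0$, $c\in(0,1/8]$, $M\ge3$, and a partition of $[0,1]^d$ into finitely many dyadic cubes, possibly a single one.

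**Assumption 3.1 (Overlap and Margin).** The propensity $e$ is known. For all $x$, we have $e,s_0,s_1\in[c,1-c]$, $g\ge c$, and $|s_1-s_0|\ge c$.

**Assumption 3.2 (Regular Outcome).** For all $x$ and $\iota$, $\partial_yF_\iota(y|x)\ge c$ on $[0,1]$ and $\|F_\iota(\cdot|x)\|_{C^{r+1}}\le M$.

**Assumption 3.3 (Smooth Nuisances).** On each cube of the partition, $g$, $s_0$, $s_1$, and the $C^r$-valued maps $x\mapsto F_\iota(\cdot|x)$ belong to $\mathcal H^\beta(M)$.

**Assumption 3.4 (Smooth Bounds).** $\theta_L,\theta_U\in\mathcal H^\gamma(M)$.

Let $\mathcal P$ be the set of laws satisfying these assumptions for the given $e$. The direction of selection is unknown and can differ between cubes. For $r=1$, Assumption 3.2 corresponds to Heiler's condition A.2 of a bounded density derivative. Assumption 3.3 then makes the conditional density $\beta$-smooth in $x$, uniformly in $y$.

### 3.2 Heterogeneous Effect Bounds without Quantiles

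For a distribution function $F$ on $[0,1]$,

$$
\int_0^pF^{-1}=p-\int_0^1\min(p,F),\qquad \int_{1-p}^1F^{-1}=\int_0^1\min(p,1-F).
$$

Since $s_1F_1\le s_1$ and $s_0(1-F_0)\le s_0$, it follows for either direction of selection that

$$
T=\min(s_0,s_1)-\int_0^1\min(s_0,s_1F_1)\,dy-\int_0^1\min\{s_1,s_0(1-F_0)\}\,dy. \tag{3.1}
$$

Now use $2\min(a,b)=a+b-|a-b|$. The nonlinear parts of $s_*g$ and $Tg$ are then of the form $\int_0^1|G(x,y)|\,dy$, where $G$ is one of

$$
g\,(s_0-s_1),\qquad g\,(s_0-s_1F_1),\qquad g\,\{s_1-s_0(1-F_0)\}. \tag{3.2}
$$

Each equals $g(x)E[\xi_y(W)\mid X=x]$ for a known bounded $\xi_y$. With $\xi^0=(1-D)S/(1-e(X))$ and $\xi^1=DS/e(X)$, the three choices are $\xi^0-\xi^1$, $\xi^0-\xi^1\mathbb 1\{Y\le y\}$, and $\xi^1-\xi^0\mathbb 1\{Y>y\}$.

### 3.3 Estimation

We describe the estimator for $r\le2$ and large $n$. For $r>2$, use the estimator for $r=2$. Write $\epsilon=\epsilon_n$ and

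$$
\kappa_1=2+\frac{d_z}{\gamma},\qquad \kappa_2=1+\frac d{4\beta}+\frac{d_z}{2\bar\gamma},\qquad \kappa_3=\frac{2+d/\beta}{2+r},\qquad \kappa=\max(\kappa_1,\kappa_2).
$$

Apart from the logarithm, the three terms of (1.1) are $n^{-1/\kappa_1}$, $n^{-1/\kappa_2}$, and $n^{-1/\kappa_3}$.

**Localization.** Fix $z_0\in[0,1]^{d_z}$. Let $\mathcal Z_0\subset[0,1]^{d_z}$ be a cube of side $\ell=\epsilon^{1/\gamma}$ containing $z_0$. Let $b(z)$ be a basis of the polynomials of degree below $\gamma$, orthonormal under the uniform law on $\mathcal Z_0$. Put

$$
\Gamma=\ell^{-d_z}\int_{\mathcal Z_0}bb'A\,dz,\qquad \Upsilon=\ell^{-d_z}\int_{\mathcal Z_0}bN\,dz .
$$

Given entrywise estimates, define $\hat\theta_L(z_0)=b(z_0)'\hat\Gamma^{-1}\hat\Upsilon$, truncated to $[-1,1]$. Set it to zero if the smallest eigenvalue of $\hat\Gamma$ is below $c^2/2$.

By Section 3.2, each entry is a linear combination of two kinds of terms. The first are means $E[w(X)\xi(W)]$ with $\xi$ known and bounded, which we estimate by sample means. The second are

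$$
\Psi=\iint w(x)\,|G(x,y)|\,dy\,dx . \tag{3.3}
$$

In both, $w$ is known and $|w|\lesssim\ell^{-d_z}\mathbb 1\{z\in\mathcal Z_0\}$. It remains to estimate $\Psi$.

**Resolution levels.** Set $L=1$ if $\kappa_3\le\kappa$. Otherwise set $L=c_1\log n$ for a small constant $c_1>0$. Let $j_0$ be the largest integer with $2^{j_0(2\beta+d)}\le n/L$, and let $J$ be the smallest integer with $2^{-2\beta J}\le\epsilon$. Put

$$
j_1=j_0+\lfloor\beta^{-1}\log_2L\rfloor,\qquad \delta=2^{-j_1\beta}.
$$

Let $K_j$ be the kernel of the $L_2(dx)$ projection onto piecewise polynomials of degree below $\beta$ on dyadic cubes of side $2^{-j}$. Define

$$
\varphi_{j_0}(W)=K_{j_0}(x,X)\xi_y(W),\qquad \varphi_j(W)=(K_j-K_{j-1})(x,X)\xi_y(W)\quad(j>j_0).
$$

We suppress the dependence on $(x,y)$. With $G_j=E\varphi_j$, we have $G=\sum_{j\ge j_0}G_j$.

Divide the data into disjoint folds with independent Poisson sizes. Fold $I_j$ has mean size $n_j=2^{j_0-j}n/10$, for $j_0\le j\le j_1$. Three further folds have mean size $n/10$ each. If the total exceeds $n$, report zero.

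**Coarse levels.** With $\mathrm i$ the imaginary unit, define polynomials in $t$ by

$$
\hat e_j(t)=\prod_{i\in I_j}\Big(1+\frac{\mathrm it\,\varphi_j(W_i)}{n_j\delta}\Big),\qquad
\hat U(t)=\hat e_{j_0}(t)\prod_{j_0<j\le j_1}[\hat e_j]_{m_j}(t).
$$

Here $[\cdot]_m$ discards powers above $t^m$, and $m_j=\lceil C_12^{(j_1-j)\beta}\rceil$ for a large constant $C_1\ge3$. The factor $\hat e_j(t)$ is unbiased for $e^{\mathrm itG_j/\delta}$. Letting the degrees $m_j$ decrease with the level is what gives the exact logarithm in (1.1).

Fix an even smooth function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$
\mathcal L[f]=\frac1\pi\int_0^\infty\frac{2f(0)-\chi(t)\{f(t)+f(-t)\}}{t^2}\,dt,
\qquad \hat\Phi_p=\delta^{1-p}\mathcal L[(\mathrm it)^p\hat U(t)].
$$

The function $\Phi(u)=\mathcal L[e^{\mathrm itu}]$ is a smoothed absolute value, because $|u|=\frac2\pi\int_0^\infty(1-\cos tu)t^{-2}dt$.

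**Fine levels.** For $i=1,2,3$, let $\hat G^{(i)}_k$ be $10/n$ times the sum of $\varphi_k$ over the $i$th further fold. Let $\Lambda_0$ contain only the empty tuple. Among tuples with all entries above $j_1$, put

$$
\begin{aligned}
\Lambda_1&=\{k\le2J\},\\
\Lambda_2&=\{\max(k_1,k_2)\le J+(1+1/d)(J-\min(k_1,k_2))\},\\
\Lambda_3&=\{k_1+k_2+k_3\le(2+\vartheta)J\},\qquad \vartheta=\beta/(\beta+d).
\end{aligned}
$$

With $\bar p=\lceil r\rceil+1$, the estimator of (3.3) is

$$
\hat\Psi=\sum_{p=0}^{\bar p}\frac1{p!}\sum_{\mathbf k\in\Lambda_p}\iint w\,\hat\Phi_p\prod_{i=1}^p\hat G^{(i)}_{k_i}\,dy\,dx . \tag{3.4}
$$

It uses no estimate of a quantile, of the outcome density, or of the direction of selection. We obtain $\hat\theta_U$ by applying the procedure to $1-Y$ and changing the sign.

## 4 Large Sample Theory

### 4.1 Minimax Rate

All statements are for sufficiently large $n$ and any fixed $z_0$. Constants depend only on the fixed parameters of the model.

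**Theorem 4.1 (Lower Bound).** *For the model $\mathcal P$ of Assumptions 3.1–3.4 and $B\in\{L,U\}$,*

$$
\inf_{\hat\theta}\sup_{P\in\mathcal P}E_P|\hat\theta-\theta_B(z_0)|\gtrsim\epsilon_n .
$$

*This holds even if $X$ is known to be uniform and $s_1$ and $F_0$ are known to equal $1/2$ and the uniform law. The lower bound $\delta_n^{2+r}$ holds if, in addition, both bounds are known to be constant in $z$.*

**Theorem 4.2 (Attainability).** *For the same model and $B\in\{L,U\}$, the estimator of Section 3.3 satisfies*

$$
\sup_{P\in\mathcal P}E_P|\hat\theta_B(z_0)-\theta_B(z_0)|\lesssim\epsilon_n .
$$

The trimming term arises as follows. An $r$-smooth density can carry a ripple of wavelength about $\delta$ and height about $\delta^r$. A trimmed mean integrates the ripple twice, which leaves an oscillation of size $\delta^{2+r}$ in the trimming share. In Appendix A.4, the trimming points lie on the crests of this oscillation under one prior and in its troughs under the other. The data cannot separate the two when $\delta$ is a small multiple of $\delta_n$.

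### 4.2 Comparison with Debiased Machine Learning

The following statements follow by comparing $\kappa_1,\kappa_2,\kappa_3$. The logarithmic factor in $\delta_n$ tends to zero, so the trimming term dominates exactly when $\kappa_3>\kappa$.

**Corollary 4.1 (Regimes).** *Under Assumptions 3.1–3.4:*

*(i) The regression rate is attainable if and only if $\max(\kappa_2,\kappa_3)\le\kappa_1$. For unconditional bounds, the rate $n^{-1/2}$ is attainable if and only if $\beta\ge d/\min(4,2+2r)$.*

*(ii) If $r\ge2$, the trimming term never dominates. If $r<2$, it dominates when $d/\beta$ is large enough, for given $d_z$ and $\gamma$.*

*(iii) If $r=1$ and $\gamma\ge2\beta$, the minimax rate is*

$$
\begin{cases}
n^{-1/\kappa_1}, & d/\beta\le4+2d_z/\gamma,\\
n^{-1/\kappa_2}, & 4+2d_z/\gamma<d/\beta\le4+6d_z/\gamma,\\
\delta_n^3, & d/\beta>4+6d_z/\gamma .
\end{cases}
$$

To compare with Heiler (2024), take the usual orders $k_n\asymp n^{d_z/(2\gamma+d_z)}$ and $\lambda_n\asymp n^{-\beta/(2\beta+d)}$. His Assumption A.6 then requires

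$$
d/\beta<\frac{2}{1+d_z/\gamma}.
$$

This range shrinks as $d_z$ grows, whereas the exact range in part (iii) expands.

The middle regime in part (iii) occurs only for heterogeneous bounds. When $d_z=0$ and $r=1$, the rate passes directly from $n^{-1/2}$ to $\delta_n^3$. For $\beta<d/4$ it is polynomially slower than the quadratic-functional rate $n^{-4\beta/(4\beta+d)}$.

### 4.3 Inference

Let $\Theta_P=[\theta_L(z_0),\theta_U(z_0)]$. Call a jointly measurable confidence set $CS$ *uniformly valid* if $P(\theta\in CS)\ge1-\alpha$ for all $P\in\mathcal P$ and $\theta\in\Theta_P$. This asks for coverage of the effect, not of the whole identified set. Let $|\cdot|$ denote Lebesgue measure.

**Theorem 4.3 (Excess Length).** *For fixed $\alpha\in(0,1)$, under Assumptions 3.1–3.4,*

$$
\inf_{CS\text{ uniformly valid}}\ \sup_{P\in\mathcal P}E_P|CS\setminus\Theta_P|\asymp\epsilon_n,
$$

*where the constants also depend on $\alpha$.*

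## 5 Concluding Remarks

Within the stated model, (1.1) settles how far the convergence rates for heterogeneous Lee bounds can be improved. The lower bound carries over to every larger model. The upper bound uses known propensities, a smooth covariate density, and known smoothness parameters. The estimator serves to establish the rate, and we claim neither a limiting distribution nor good finite sample behavior for it. The case $Z=X$ and losses that are uniform in $z$ are not covered.

## Appendix A: Proof of Theorem 4.1

### A.1 Preliminaries

For each term of (1.1) we construct two priors on $\mathcal P$, under each of which $\theta_L(z_0)=-\theta_U(z_0)$ is nonrandom. Suppose the two values differ by $\Delta$, and the two mixtures of $P^n$ have total variation distance $\mathrm{TV}$. By Le Cam's argument, every estimator then has maximal risk at least $\Delta(1-\mathrm{TV})/2$.

In each construction, $\mathrm{TV}$ can be made arbitrarily small by choosing a constant $c_0>0$ small and $n$ large. The symbols $\ell,\delta,L$ are defined afresh in this appendix.

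**A family of laws.** Fix a smooth $q$ with compact support in $(0,1/4)\cup(3/4,1)$ such that $q(1-y)=-q(y)$ and $\int_0^{1/4}q=1$. Let $\phi(u)$ be $\delta^{2+r}\cos(\pi u/\delta)$ times a fixed even smooth cutoff that equals one on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. For functions $\tau,\mu,\eta$ of $x$, set

$$
g=1,\quad s_1=\tfrac12,\quad s_0=\tfrac14+\tfrac{\tau}2,\quad F_0=y,\quad F_1=y+\mu\,q(y)+\eta\,\phi'(y-\tfrac12).
$$

**Lemma A.1.** *Suppose that $|\tau|\le1/8$, $\partial_yF_1>0$, and $\int\tau(z,v)\,dv=0$ for all $z$. Suppose also that $\tau(x)\in\delta\mathbb Z$ wherever $\eta(x)\ne0$. Then*

$$
\theta_L(z)=-\theta_U(z)=-\tfrac14+\int\{\tau^2-2\mu-2\eta\,\phi(\tau)\}\,dv .
$$

*Proof.* The retained share is $p=s_0/s_1=1/2+\tau$. Since $q(p)=0$ and $\eta\phi'(\tau)=0$, we have $F_1(p)=p$. Hence

$$
\int_0^pF_1^{-1}=\int_0^p(p-F_1)\,dy=p^2/2-\mu-\eta\phi(\tau).
$$

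Thus $T=\frac12\{-\frac18+\frac{\tau^2}2-\mu-\eta\phi(\tau)\}$, while $A=1/4$. Both outcome laws are symmetric about $1/2$, so $\theta_U=-\theta_L$. ∎

**Bumps.** Choose smooth functions $\rho,\bar\rho:\mathbb R^{d_z}\to[0,1]$ as follows. The function $\rho$ is supported in $[-1,1]^{d_z}$ and satisfies $\sum_{i\in\mathbb Z^{d_z}}\rho^2(\cdot-i)=1$. The function $\bar\rho$ equals one on $[-1,1]^{d_z}$ and is supported in $(-2,2)^{d_z}$. Both are $1$ if $d_z=0$.

Let $\nu$ be smooth and supported in a small cube of $\mathbb R^{d-d_z}$, with $|\nu|\le1$, $\int\nu=0$, and $\nu=1$ on an open set. Let $\nu_0\ge0$ be smooth, nonzero, and supported in that set. Choose shifts $o_i$ depending only on $i$ modulo $4$, so that the $4^{d_z}$ functions $\nu(\cdot-o_i)$ have disjoint supports in $(0,1)^{d-d_z}$.

Let $1/h$ be an integer. For $b=(i,m)$ with $m\in\{0,\dots,1/h-1\}^{d-d_z}$, put $v_b=v/h-m-o_i$ and

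$$
\psi_b=\bar\rho(z/h-i)\nu(v_b),\qquad \tilde\psi_b=\rho(z/h-i)\nu(v_b),\qquad \eta_b=\rho^2(z/h-i)\nu_0(v_b).
$$

The $\psi_b$ have disjoint supports of volume $O(h^d)$, and $O(h^{-d})$ of these meet the unit cube. The same holds for the $\tilde\psi_b$. Moreover, $\psi_b=1$ wherever $\eta_b\neq0$. For every $z$,

$$
\int\psi_b\,dv=\int\tilde\psi_b\,dv=0,\qquad \sum_b\int\tilde\psi_b^2\,dv=\int\nu^2,\qquad \sum_b\int\eta_b\,dv=\int\nu_0 . \tag{A.1}
$$

These identities keep the bounds smooth in $z$.

To check membership in $\mathcal P$ we use a standard fact. A function whose derivatives of each order $k$ are $O(h^{-k})$ has $\mathcal H^\beta$ norm $O(h^{-\beta})$. The law with $\tau=\mu=\eta=0$ satisfies all assumptions with slack.

### A.2 The Regression Term

Let $\ell=n^{-1/(2\gamma+d_z)}$ and $\tau=\eta=0$. Compare $\mu=0$ with $\mu=c_0\ell^\gamma\bar\rho((z-z_0)/\ell)$. Since $\gamma\ge\beta$, the $\mathcal H^\beta$ and $\mathcal H^\gamma$ norms of $\mu$ are $O(c_0)$, so both laws lie in $\mathcal P$.

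The $\chi^2$ divergence of one observation is $O(c_0^2\ell^{2\gamma+d_z})=O(c_0^2/n)$. Hence $\mathrm{TV}=O(c_0)$. Lemma A.1 gives $\Delta=2c_0n^{-1/\kappa_1}$.

### A.3 The Quadratic Term

Let $a=n^{-1/\kappa_2}$, $h=1/\lceil a^{-1/(2\beta)}\rceil$, and $\ell=a^{1/\bar\gamma}\ge h$. Put $\mu=\eta=0$. Compare $\tau=0$ with

$$
\tau=\sum_b\omega_b\tau_b,\qquad \tau_b=c_0h^\beta\bar\rho((z-z_0)/\ell)\,\tilde\psi_b,
$$

where the $\omega_b$ are independent uniform signs. By Lemma A.1 and (A.1), for every $\omega$,

$$
\theta_L(z)=-\tfrac14+c_0^2h^{2\beta}\bar\rho^2((z-z_0)/\ell)\int\nu^2 .
$$

The $\mathcal H^\beta$ norm of $\tau$ is $O(c_0)$, and $h^{2\beta}\le a\le\ell^\gamma$. So all these laws lie in $\mathcal P$, and $\Delta\asymp c_0^2a$.

Let $P_0$ be the law with $\tau=0$. Direct calculation gives

$$
E_{P_0}\Big[\frac{dP_\omega}{dP_0}\frac{dP_{\omega'}}{dP_0}\Big]=1+\sum_b\omega_b\omega_b'\lambda_b,\qquad \lambda_b=\frac43\int(1-e)\tau_b^2\lesssim c_0^2h^{2\beta+d}.
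$$

Only $O(\ell^{d_z}h^{-d})$ of the $\lambda_b$ are nonzero. The divergence of the mixture from $P_0^n$ therefore satisfies

$$
1+\chi^2\le\prod_b\cosh(n\lambda_b)\le\exp(Cc_0^4n^2h^{4\beta+d}\ell^{d_z})\le\exp(Cc_0^4n^2a^{2\kappa_2})=\exp(Cc_0^4).
$$

### A.4 The Trimming Term

Let $L=\lceil\log_2n\rceil$, $h=1/\lceil(n/L)^{1/(2\beta+d)}\rceil$, and $\delta=c_0h^\beta/L\asymp c_0\delta_n$. For integers $\omega_b\in[-L,L]$, set

$$
\tau=\delta\sum_b\omega_b\psi_b,\qquad \mu=\tau^2/2,\qquad \eta=c_0\sum_b\eta_b .
$$

Under the first prior, the $\omega_b$ are independent copies of $\mathrm{Bin}(2L,1/2)-L$ conditioned to be even. Under the second, they are conditioned to be odd. The two laws have equal moments of all orders $k<2L$, because

$$
\sum_{j=-L}^L(-1)^j\binom{2L}{L+j}j^k=0 .
$$

**Membership.** We have $|\tau|\le c_0h^\beta$, and the $\mathcal H^\beta$ norms of $\tau$ and $\mu$ are $O(c_0)$. Also $\|\phi'\|_{C^{r+1}}\lesssim1$ and $\|\phi'\|_{C^r}\lesssim\delta$. Hence $\eta\phi'$ has $C^{r+1}$ norm $O(c_0)$ for each $x$. As a $C^r$-valued map, it has $\mathcal H^\beta$ norm $O(c_0h^{-\beta}\delta)=O(c_0)$. So Assumptions 3.1–3.3 hold.

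**Separation.** Where $\eta_b\ne0$, we have $\tau=\delta\omega_b$ and $\phi(\tau)=(-1)^{\omega_b}\delta^{2+r}$. Lemma A.1 and (A.1) give

$$
\theta_L(z)=-\tfrac14\mp2c_0\delta^{2+r}\int\nu_0\qquad\text{for all }z,
$$

with the upper sign under the even prior. Thus Assumption 3.4 holds, the bounds are constant, and $\Delta\asymp c_0^{3+r}\delta_n^{2+r}$.

**Total variation.** Condition on $(X_i,D_i)_{i\le n}$, whose law does not depend on $\omega$. Under either mixture, observations in the supports of different $\psi_b$ are then independent. Observations outside all supports have the same law under both.

Fix $b$, and let $N_b$ be the number of observations in the support of $\psi_b$. Relative to $\omega_b=0$, the likelihood ratio of one such observation is

- $1+2\tau$ if $(D,S)=(0,1)$;
- $1-2\tau/3$ if $(D,S)=(0,0)$;
- $1+\tau^2q'(Y)/\{2+2\eta\phi''(Y-\frac12)\}$ if $(D,S)=(1,1)$;
- $1$ if $(D,S)=(1,0)$.

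This ratio is a polynomial in $\omega_b$. Under the law with $\omega_b=0$, it has conditional mean one for every complex value of its argument. For $|\omega_b|=2L$ it differs from one by $O(c_0h^\beta)$. Write the product over the block as $R_b(\omega)=\sum_k R_{b,k}\omega^k$. Then

$$
E_0|R_b(\omega)|^2\le(1+Cc_0^2h^{2\beta})^{N_b}=:B_b\qquad(|\omega|=2L).
$$

Since $B_b\ge1$, Cauchy's formula gives $E_0|R_{b,k}|\le(2L)^{-k}B_b$. By moment matching, the conditional total variation distance for the block is at most

$$
\sum_{k\ge2L}L^k(2L)^{-k}B_b=2\cdot4^{-L}B_b .
$$

The count $N_b$ is binomial with mean $O(nh^d)$, and $nh^{2\beta+d}\le L$. Hence $EB_b\le\exp(Cc_0^2L)\le2^L$ for small $c_0$. Summing over blocks gives $\mathrm{TV}\lesssim h^{-d}2^{-L}\le h^{-d}/n\to0$.

The largest of the three lower bounds is of order $\epsilon_n$. This proves Theorem 4.1. ∎

## Appendix B: Proof of Theorem 4.2

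### B.1 Preliminaries

We may assume $r\le2$, since a model with $r>2$ is contained in one with $r=2$ and a larger $M$.

The total fold size is Poisson with mean at most $n/2$, so it exceeds $n$ with exponentially small probability. The final estimator and its target are bounded. We may therefore draw the folds from an infinite iid sequence, which makes them independent Poisson processes. For a fold $I$ of mean size $n'$ and bounded complex $f$,

$$
E\prod_{i\in I}\{1+f(W_i)\}=\exp\{n'Ef(W)\}. \tag{B.1}
$$

The kernel $K_j$ is $O(2^{jd})$, vanishes unless both arguments lie in the same level-$j$ cube, and reproduces polynomials of degree below $\beta$. For large $n$, the level-$j_0$ cubes refine the fixed partition. Taylor's theorem and Assumption 3.3 give, uniformly in $x$,

$$
\|G_j(x,\cdot)\|_{C^r}\lesssim2^{-j\beta}\quad(j>j_0),\qquad E\varphi_j^2\lesssim2^{jd}\quad(j\ge j_0). \tag{B.2}
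$$

By Assumptions 3.1–3.3, each $G$ in (3.2) satisfies

$$
\|G(x,\cdot)\|_{C^{r+1}}\lesssim1,\qquad |G(x,0)|,|G(x,1)|\ge c^2,\qquad \partial_yG\equiv0\ \text{ or }\ |\partial_yG|\ge c^3 . \tag{B.3}
$$

Put $\sigma_j=(2^{jd}/n)^{1/2}$. The tuning gives

$$
2^{-j_0\beta}/\delta\asymp L,\qquad \sigma_{j_0}^2/\delta^2\asymp L,\qquad m_{j_0+k}\asymp L2^{-k\beta}\quad(1\le k\le j_1-j_0). \tag{B.4}
$$

Until Section B.5, no constant depends on $L\ge1$ or on $c_1$. We write $\|\cdot\|_2$ for the $L_2$ norm of a random variable. We use complex-valued $C^r$ with an equivalent submultiplicative norm for which $\|1\|=1$, namely the operator norm of multiplication.

### B.2 Auxiliary Results

**Lemma B.1.** *Let $H$ be an entire Banach-space-valued function with $\|H(t)\|\le B$ for $|t|\le4$.*

*(i) For $p\ge2$, $\mathcal L[(\mathrm it)^pe^{\mathrm itu}H]=a^{(p-2)}(u)$, where $a(u)=\pi^{-1}\int\chi(t)e^{\mathrm itu}H(t)\,dt$. Moreover, $\|a^{(l)}(u)\|\lesssim B(1+|u|)^{-4}$ for $l\le2$.*

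*(ii) $\|\mathcal L[e^{\mathrm itu}H]-H(0)\Phi(u)\|\lesssim B$ for all real $u$.*

*Proof.* The identity in (i) follows from the definition of $\mathcal L$. By Cauchy's estimates, the first four derivatives of $H$ are $O(B)$ on $[-2,2]$. Four integrations by parts give the decay.

For (ii), write $H=H(0)+\mathrm itH_1+(\mathrm it)^2H_2(t)$ with $H_1$ constant. Both $H_1$ and $H_2$ are $O(B)$ on the disc. The last term is covered by (i). The middle term contributes $H_1\Phi'(u)$. Finally, $\Phi'$ is bounded, because $\Phi'(0)=0$ and $\Phi''$ is integrable by (i). ∎

The next lemma turns smoothness in $y$ into bias reduction.

**Lemma B.2.** *Fix $x$, write $G=G(x,\cdot)$, and let $0\le s\le r$. Let $u\mapsto a(u,\cdot)\in C^s$ have $\lceil s\rceil$ continuous derivatives, with $\|\partial_u^la(u,\cdot)\|_{C^s}\le B(1+|u|)^{-4}$ for $l\le\lceil s\rceil$. Then*

$$
\Big|\int_0^1(\partial_u^{\lceil s\rceil}a)(G(y)/\delta,y)\,dy\Big|\lesssim B\delta^{1+s}.
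$$

*Proof.* If $G$ has no zero, (B.3) gives $|G|\ge c^2$, and the integral is $O(B\delta^4)$. Otherwise $G$ is strictly monotone with a zero $y_0$, and $\|1/G'\|_{C^r}\lesssim1$. Substituting $y(u)=G^{-1}(\delta u)$ turns the integral into

$$
\delta\int_I f(u,y(u))\,du,\qquad f=\partial_u^{\lceil s\rceil}a/|G'|,\qquad I\supset[-c^2/\delta,c^2/\delta].
$$

This proves the case $s=0$.

Let $0<s\le1$. Since $|y(u)-y_0|\lesssim\delta|u|$, replacing $y(u)$ by $y_0$ costs $O(B\delta^{1+s})$. Replacing $I$ by $\mathbb R$ then costs $O(B\delta^4)$. The remaining integral is zero, because $f(\cdot,y_0)$ is the derivative of a function vanishing at infinity.

Let $1<s\le2$ and put $\tilde a=\partial_y(a/G')$, with $u$ held fixed. Integration by parts writes the original integral as

$$
\delta\Big[\frac{(\partial_ua)(G/\delta,y)}{G'}\Big]_0^1-\delta\int_0^1(\partial_u\tilde a)(G/\delta,y)\,dy .
$$

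The boundary term is $O(B\delta^5)$. The previous case applies to $\tilde a$ with $s-1$ in place of $s$. ∎

**Lemma B.3.** *Uniformly in $(x,y)$ and complex $|t|\le4$, $\|e^{-\mathrm itG/\delta}\hat U(t)\|_2\le e^{CL}$.*

*Proof.* By (B.1),

$$
E\hat e_j(t)=e^{\mathrm itG_j/\delta},\qquad E|\hat e_j(t)|^2=\exp\Big\{2\,\mathrm{Re}\frac{\mathrm itG_j}{\delta}+\frac{|t|^2E\varphi_j^2}{n_j\delta^2}\Big\}. \tag{B.5}
$$

By (B.2) and (B.4), $|G-G_{j_0}|/\delta\lesssim L$. Hence $\|e^{-\mathrm itG/\delta}\hat e_{j_0}(t)\|_2\le e^{CL}$.

For $j=j_0+k\le j_1$ with $k\ge1$, we have $|G_j|/\delta\lesssim m_j$ and $E\varphi_j^2/(n_j\delta^2)\lesssim L2^{k(d+1)}$. On the circle of radius $t_k=2^{-k(d+1+\beta)/2}$, (B.5) therefore gives $\|\hat e_j(t)\|_2\le e^{Cm_j}$. By Cauchy's formula, the coefficient of $t^l$ has norm at most $t_k^{-l}e^{Cm_j}$. Thus, for $|t|\le4$,

$$
\|[\hat e_j]_{m_j}(t)\|_2\le(m_j+1)(4/t_k)^{m_j}e^{Cm_j}\le\exp\{C(1+k)2^{-k\beta}L\}.
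$$

The folds are independent, so these norms multiply. The series $\sum_k(1+k)2^{-k\beta}$ converges. ∎

Apply Lemma B.1 in $L_2$ with $H=e^{-\mathrm itG/\delta}\hat U$ and $u=G/\delta$, noting that $H(0)=1$. For $p=1$, apply part (ii) to $\mathrm itH$. For $p\ge2$, integrate the bound in part (i) by Lemma B.2 with $s=0$. This yields

$$
\|\hat\Phi_0-E\hat\Phi_0\|_2\lesssim e^{CL}\delta,\qquad \int_0^1\|\hat\Phi_p\|_2\,dy\lesssim e^{CL}\delta^{-(p-2)_+}\quad(1\le p\le3). \tag{B.6}
$$

### B.3 Bias

We show that

$$
|E\hat\Psi-\Psi|\lesssim\delta^{2+r}+\epsilon . \tag{B.7}
$$

Fix $x$. Let $\bar G=\sum_{k>j_1}G_k$, so that $\|\bar G\|_{C^r}\lesssim\delta$. Put

$$
Q_p=\bar G^p-\sum_{\mathbf k\in\Lambda_p}\prod_iG_{k_i}.
$$

By (B.2), $\|Q_p\|_{C^r}\lesssim\sum_{\mathbf k\notin\Lambda_p}2^{-\beta\sum_ik_i}$. This sum is $O(\epsilon)$ in each case:

- For $p=1$, it is $O(2^{-2\beta J})$.
- For $p=2$, pairs with minimum above $J$ contribute $O(2^{-2\beta J})$. Omitted pairs with minimum $J-m$ contribute $O(2^{-2\beta J-\beta m/d})$, which is summable over $m\ge0$.
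- For $p=3$, it is $O(J^22^{-(2+\vartheta)\beta J})$.

Let $\exp_m$ be the Taylor polynomial of degree $m$ of the exponential. With $\zeta_j=\mathrm itG_j/\delta$, define

$$
\varrho_0(t)=e^{-\mathrm it\bar G/\delta}\prod_{j_0<j\le j_1}e^{-\zeta_j}\exp_{m_j}(\zeta_j),\qquad \varrho(t)=\varrho_0(t)\exp_{\bar p}(\mathrm it\bar G/\delta).
$$

By (B.2), we can choose $C_1$ so that $\|\zeta_j\|_{C^r}\le m_j/10$ for $|t|\le4$. In any Banach algebra, $\|\zeta\|\le m/10$ implies

$$
\|e^{-\zeta}\exp_m(\zeta)-1\|\le e^{2\|\zeta\|}\frac{\|\zeta\|^{m+1}}{(m+1)!}\le e^{m/5}(e/10)^{m+1}\le2^{-m}.
$$

Since $\sum_j2^{-m_j}\lesssim1$, both $\varrho_0$ and $\varrho$ are bounded in $C^r$ on $|t|\le4$. Every $m_j$ is at least $3\ge\bar p$. Hence $\varrho-1=(\mathrm it)^{\bar p+1}H(t)$ for an entire function $H$, which is bounded on the same disc by the maximum principle.

Write $u=G(x,y)/\delta$. Independence and (B.5) give $E\hat U(t)=e^{\mathrm itu}\varrho_0(t)$. Cauchy's formula and Lemma B.3 justify exchanging $E$ and $\mathcal L$. The bias of the integrand of (3.4), before multiplication by $w$, is therefore

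$$
\delta\{\Phi(u)-|u|\}+\delta\,\mathcal L[(\mathrm it)^{\bar p+1}e^{\mathrm itu}H]-\sum_{p=1}^{\bar p}\frac{\delta^{1-p}}{p!}\mathcal L[(\mathrm it)^pe^{\mathrm itu}\varrho_0Q_p].
$$

We integrate each part over $y$.

*First part.* We have $\Phi(u)-|u|=a^{(\lceil r\rceil)}(u)$, where

$$
a(u)=\frac1\pi\int\{1-\chi(t)\}\,t^{-2}(\mathrm it)^{-\lceil r\rceil}e^{\mathrm itu}\,dt .
$$

For $l\le\lceil r\rceil$, $a^{(l)}$ is the Fourier transform of a smooth integrable function with all derivatives integrable. So it decays faster than any power. Lemma B.2 with $s=r$ bounds the integral of this part by $O(\delta^{2+r})$.

*Second part.* Since $\bar p-1=\lceil r\rceil$, Lemma B.1(i) and Lemma B.2 with $s=r$ give $O(\delta^{2+r})$.

*Third part.* The term $p=1$ is $O(\epsilon)$ by Lemma B.1(ii). For $2\le p\le\bar p$, use Lemma B.1(i) and Lemma B.2 with $s=p-2\le r$. They give $O(\delta^{1-p}\delta^{p-1}\epsilon)=O(\epsilon)$.

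As $\int|w|\lesssim1$, (B.7) follows.

### B.4 Variance

We show that

$$
\mathrm{sd}(\hat\Psi)\lesssim e^{CL}\,\epsilon\,(n\epsilon^\kappa)^{-1/2}. \tag{B.8}
$$

Note that $n\epsilon^\kappa\ge1$. Put $v_j=\min(\ell^{-1},2^j)^{d_z/2}$, which is nondecreasing in $j$.

Suppose a centered random field $f(x)$ is uncorrelated across different level-$j$ cubes $Q$. Since $\int|w|\lesssim1$ and $\int_Q|w|\lesssim2^{-jd}v_j^2$,

$$
\Big\|\int wf\Big\|_2\le\sup_x\|f(x)\|_2\Big\{\sum_Q\Big(\int_Q|w|\Big)^2\Big\}^{1/2}\lesssim2^{-jd/2}v_j\sup_x\|f(x)\|_2 . \tag{B.9}
$$

The field $\hat\Phi_p$ is independent across level-$j_0$ cubes. The field $\hat G_k^{(i)}$ is independent across level-$(k-1)$ cubes, with mean $O(\delta)$ and standard deviation $O(\sigma_k)$. By (B.4), $\delta\lesssim\sigma_j$ for every $j\ge j_0$.

Let $I_{\mathbf k}$ be the double integral in (3.4) for a tuple with $p\ge1$, ordered as $k_1\le\dots\le k_p$. We claim that

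$$
\mathrm{sd}(I_{\mathbf k})\lesssim e^{CL}\delta^{-(p-2)_+}\,n^{-1/2}v_{k_p}\prod_{i<p}\sigma_{k_i}. \tag{B.10}
$$

To see this, split each of the $p+1$ independent factors into its mean and its centered part. Any resulting product with a centered factor is uncorrelated across the cubes of its finest centered factor. Apply (B.9) to its integral over $y$, using Minkowski's inequality and (B.6). There are two cases.

- Some fine factor is centered, and $i^*$ is the last such index. This factor and (B.9) contribute $O(\sigma_{k_{i^*}}2^{-k_{i^*}d/2}v_{k_{i^*}})=O(n^{-1/2}v_{k_p})$. Each earlier factor contributes $O(\sigma_{k_i})$. Each later factor contributes $O(\delta)=O(\sigma_{k_{i-1}})$.
- Only $\hat\Phi_p$ is centered. The last fine factor and (B.9) contribute $O(\delta2^{-j_0d/2}v_{j_0})=O(n^{-1/2}v_{k_p})$. The other fine factors contribute $O(\sigma_{k_i})$.

This proves (B.10). We now sum over tuples.

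**Orders zero and one.** For $p=0$, (B.6) and (B.9) give the bound

$$
e^{CL}n^{-1/2}\ell^{-d_z/2}=e^{CL}\epsilon\,(n\epsilon^{\kappa_1})^{-1/2}.
$$

For $p=1$ and nonempty $\Lambda_1$, the sum $\sum_{\Lambda_1}\hat G_k^{(1)}$ telescopes to a single estimator with kernel $K_{2J}-K_{j_1}$. Its mean is $O(\delta)$. Its centered part is the difference of two fields at levels $2J$ and $j_1$. The argument for (B.10) gives the same bound as for $p=0$.

**Order two.** There are $O(m+1)$ pairs in $\Lambda_2$ with minimum $J-m$. For these, $v_{k_2}\le v_J2^{(1+1/d)md_z/2}$. Since $d_z\le d-1$, we have $(1+1/d)d_z\le d-1/d$. The sum of (B.10) is thus at most a constant times

$$
e^{CL}n^{-1}2^{Jd/2}v_J\sum_{m\ge0}(m+1)2^{-m/(2d)}\lesssim e^{CL}\epsilon\,(n\epsilon^{\kappa_2})^{-1}.
$$

**Order three.** There are $O(J^3)$ triples in $\Lambda_3$. Each satisfies $j_1\le(2+\vartheta)J/3$ and $k_1+k_2\le2(2+\vartheta)J/3$. The sum of (B.10) is thus at most a constant times

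$$
e^{CL}J^3n^{-3/2}\ell^{-d_z/2}\,2^{(2+\vartheta)J(\beta+d)/3}\asymp e^{CL}J^3\,\epsilon\,n^{-3/2}\epsilon^{-\kappa_4},
\qquad \kappa_4=\frac32+\frac{d_z}{2\gamma}+\frac d{3\beta}.
$$

Since $\gamma\ge\beta$, we have $\bar\gamma\le2\gamma$, and so

$$
\tfrac32\kappa\ge\tfrac16\kappa_1+\tfrac43\kappa_2\ge\kappa_4+\tfrac16 .
$$

As $J^3\epsilon^{1/6}\lesssim1$, the contribution is $O(e^{CL}\epsilon(n\epsilon^\kappa)^{-3/2})$. This completes the proof of (B.8).

### B.5 Completion of the Proof

If $\kappa_3\le\kappa$, then $L=1$ and $\delta^{2+r}\asymp n^{-1/\kappa_3}\le\epsilon$.

If $\kappa_3>\kappa$, then $n\epsilon^\kappa\ge n^{c_2}$ for some $c_2>0$ and large $n$. Choose $c_1$ so that the factor $e^{CL}$ in (B.8) is at most $n^{c_2/2}$. With this fixed $c_1$, we have $\delta\asymp\delta_n$.

In both cases, (B.7) and (B.8) give $E|\hat\Psi-\Psi|\lesssim\epsilon$. The sample means have error $O((n\ell^{d_z})^{-1/2})=O(\epsilon)$. Hence

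$$
E\|\hat\Gamma-\Gamma\|+E\|\hat\Upsilon-\Upsilon\|\lesssim\epsilon .
$$

Since $c^2\le A\le M$, the eigenvalues of $\Gamma$ lie in $[c^2,M]$. By Assumption 3.4, $\theta_L=b'a_0+O(\ell^\gamma)$ on $\mathcal Z_0$ for a bounded vector $a_0$. Thus $\Upsilon=\Gamma a_0+O(\epsilon)$.

If the smallest eigenvalue of $\hat\Gamma$ is at least $c^2/2$, the identity $\hat\Gamma^{-1}\hat\Upsilon-a_0=\hat\Gamma^{-1}(\hat\Upsilon-\hat\Gamma a_0)$ gives

$$
|\hat\theta_L(z_0)-\theta_L(z_0)|\lesssim\epsilon+\|\hat\Gamma-\Gamma\|+\|\hat\Upsilon-\Upsilon\| .
$$

Otherwise $\|\hat\Gamma-\Gamma\|\ge c^2/2$, and the same inequality holds because $|\theta_L|\le1$. Taking expectations proves the theorem for $\theta_L$. Replacing $Y$ by $1-Y$ preserves the assumptions up to a change in $M$, which gives the result for $\theta_U$. ∎

## Appendix C: Proof of Theorem 4.3

For the upper bound, take

$$
CS=[\hat\theta_L(z_0)-C\epsilon_n/\alpha,\ \hat\theta_U(z_0)+C\epsilon_n/\alpha].
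$$

For large $C$, Theorem 4.2 and Markov's inequality show that $CS$ contains $\Theta_P$ with probability at least $1-\alpha$. Its expected excess length is $O(\epsilon_n/\alpha)$.

For the lower bound, take the pair of priors from Appendix A that corresponds to the largest term of (1.1). Choose $c_0$ so that $\mathrm{TV}\le(1-\alpha)/2$. The two identified sets are nonrandom and symmetric about zero, hence nested. Their difference has length $2\Delta\gtrsim\epsilon_n$.

Each point of this difference is covered with probability at least $1-\alpha$ under the mixture with the wider set. It is therefore covered with probability at least $(1-\alpha)/2$ under the other mixture. By Fubini's theorem, the expected excess length under the latter is at least $(1-\alpha)\Delta$. ∎
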